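# How Much Feature Correlation Can a Mixture of Experts Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Deng, Wu, Gu and Li (2022) proved that gradient descent makes a sparse Mixture-of-Experts (MoE) layer specialize on $K$ clusters whose features are exactly orthogonal. We determine how far orthogonality can be relaxed for their architecture and algorithm. When all pairs of features have inner product $\rho$, there is an exact threshold
$$\rho_c=\frac{1}{1+2\sqrt{K-1}}.$$
Above it, all experts collapse to one classifier, whatever their number and width. Below it, for large $K$, enough experts reach zero training error and vanishing test error. For $\sqrt{\log K}/K\ll\rho\ll K^{-2/3}$, the number of experts required is $\exp\big((2/\pi^2+o(1))\rho^2K^2\big)$. The same number suffices for every feature family with correlations at most $\rho$ in absolute value. These statements concern early-stopped training, as does the original theorem. We also construct a distribution on which the router stabilizes the collapse, so that polynomially longer training does not repair it.

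## 1 Introduction

A sparse MoE layer sends each input to one of many experts (Shazeer et al., 2017; Fedus et al., 2022). The layer is useful only if the experts learn different functions. Chen et al. (2022) explained how this can happen. In their model, each of $K$ clusters carries its label on its own feature vector. A cubic expert amplifies the feature favored by its initialization, and the router then matches clusters to experts. About $K\log K$ experts cover all clusters.

Their proof assumes orthogonal features. Kawata et al. (2025), working with a regression model, allow correlations of size $\tilde O(d^{-1/2})$ in dimension $d$. Correlation is no obstacle to representing a good classifier, provided the features stay linearly independent. This leaves a question about training:

> *How correlated can the features be before the experts stop specializing, and how many more experts does correlation cost?*

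We keep the architecture and algorithm of Chen et al. and change the Gram matrix of the features. Our contributions are as follows.

- We prove that above $\rho_c$ every expert learns the average of the features (Theorem 4.1). For $K=256$, a correlation of $0.031$ is enough. If signal and feature noise have the same continuous amplitude law, the test error is $1/4+o(1)$.
- We prove that the threshold is exact for all large $K$. It is also correct up to a factor $1+O(K^{-1/2})$ in the worst case over Gram matrices (Theorem 4.2).
- We give matching bounds on the number of experts, including the constant in the exponent (Theorem 4.3). Polynomially many experts suffice in the worst case if and only if $\rho=O(\sqrt{\log K}/K)$.
- We give a distribution on which the collapse lasts for $d^{\Omega(1)}/\eta$ steps, where $\eta$ is the learning rate (Theorem 4.4). The orthogonal problem is solved in $\tilde O(1/\eta)$ steps.

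**Notation.** We write $[K]=\{1,\dots,K\}$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The entrywise square of a vector $x$ is $x^2$. The letters $c,C$ without subscripts denote positive constants that may change between lines. Asymptotic notation refers to $d\to\infty$, unless the statement concerns growth in $K$.

## 2 Related Work

**Training of MoE layers.** Besides the two papers above, guarantees are known for patch-level routing (Chowdhury et al., 2023), soft routing in a teacher–student model (Liao and Kyrillidis, 2025), and gradient EM with linear experts (Candocia et al., 2026). We take the exploration stage and the smoothing effect of routing noise from Chen et al. Both they and Kawata et al. use the fact that the router's gradient measures differences between experts. Rastegar (2026) and the preprint *Collective Modes of Expert Differentiation* examine the local stability of identical experts. Theorem 4.4 follows noisy top-1 training from random initialization into such a state and shows that it stays there.

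**Gradient flow with correlated components.** The closest work is by Şimşek, Bendjeddou and Hsu (2025). For one neuron and equiangular targets, they show that the average direction changes from a saddle to a local optimum. In the cubic case this happens at $\rho=1/(K+1)$. They observe failure at larger correlations in simulations and suggest a second threshold. For the cubic objective, we find the exact point $\rho_c$ at which the average attracts almost every trajectory. We also estimate the probability of escaping it between the two thresholds.

**Tensor methods.** Recovery from random starts has been studied for orthogonal components (Anandkumar et al., 2014) and nearly orthogonal ones (Sharan and Valiant, 2017; Oko et al., 2024). Muller et al. (2022) study local attraction for equiangular tensors. The principle that the fastest neuron dominates under small initialization appears in Allen-Zhu and Li (2023) and Ge et al. (2021).

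## 3 Problem Setting and Preliminaries

### 3.1 Data distribution

Let $v_1,\dots,v_K\in\mathbb R^d$ be unit vectors with span $U$ and Gram matrix $G$. Let $c_1,\dots,c_K$ be orthonormal and orthogonal to $U$. The *coherence* of $G$ is $\max_{k\ne l}|G_{kl}|$. The *equiangular* matrix is $G_\rho=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$, where $0\le\rho<1$.

**Definition 3.1.** Draw independently a uniform ordered pair $k\ne k'$, uniform signs $y,\chi$, and amplitudes $\alpha,\beta,\gamma$ from given laws on $[C_1,C_2]\subset(0,\infty)$. The label is $y$ and the cluster is $k$. The input $\mathbf x$ has $P\ge3$ patches, in any order:

- the feature signal $y\alpha v_k$;
- the cluster center $\beta c_k$;
- the feature noise $y\chi\gamma v_{k'}$;
- $P-3$ independent noise patches with law $N(0,\sigma_p^2I/d)$.

The case $G=I$ is the distribution of Chen et al. We write $\bar{\mathbf x}$ for the sum of the patches.

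### 3.2 Structure of the MoE layer

There are $M$ experts with $J$ neurons each. The experts, router scores and gate values are
$$f_m(\mathbf x)=\sum_{j\in[J]}\sum_{p\in[P]}\langle w_{m,j},\mathbf x^{(p)}\rangle^3,\qquad h_m(\mathbf x)=\langle\theta_m,\bar{\mathbf x}\rangle,\qquad \pi_m=\frac{e^{h_m}}{\sum_le^{h_l}}.$$
The layer outputs $\pi_mf_m$ for an $m$ maximizing $h_m$. If $G$ is invertible, $K$ one-neuron experts can achieve error $o(1)$: take $\theta_k=c_k$ and let the neurons be the basis of $U$ dual to $(v_k)$.

### 3.3 Training Algorithm

We use Algorithm 1 of Chen et al. The entries of $W_m=(w_{m,j})_j$ start as independent $N(0,\sigma_0^2)$ variables, and $\Theta=(\theta_m)_m$ starts at zero. At step $t$, fresh independent $\mathrm{Unif}[0,1]$ noise is added to every score of every training example. Example $i$ goes to the expert $m_{i,t}$ with the largest noisy score. With these assignments held fixed and $\ell(z)=\log(1+e^{-z})$, set
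$$\mathcal L^{(t)}=\frac1n\sum_{i=1}^n\ell\big(y_i\pi_{m_{i,t}}(\mathbf x_i)f_{m_{i,t}}(\mathbf x_i)\big),$$
$$W_m\leftarrow W_m-\eta\frac{\nabla_{W_m}\mathcal L^{(t)}}{\|\nabla_{W_m}\mathcal L^{(t)}\|},\qquad \Theta\leftarrow\Theta-\eta_r\nabla_\Theta\mathcal L^{(t)}.$$
An expert with zero gradient does not move.

**Condition 3.2.** The quantities $K\ge2$, $M\ge2$, $J\ge1$, $P$, $G$, $\sigma_p$, $\eta_r/\eta>0$ and the amplitude laws are fixed as $d\to\infty$. Moreover,
$$d\le n\le\mathrm{poly}(d),\qquad d^{-1/3}\le\sigma_0\le d^{-0.01},\qquad 1/\mathrm{poly}(d)\le\eta=o(\sigma_0).$$

We assume this condition throughout. Chen et al. let $M$ and $J$ grow very slowly with $d$, so that their failure probability vanishes. We fix both in order to study how that probability depends on them.

We say that training **succeeds** if, for some constant $s_0>0$, the training error is zero and the test error is $o(1)$ at all steps with $\sigma_0^{1/4}\le\eta t\le s_0$.

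In statements about collapse, we assume $G=G_\rho$, $\mathbb P(\alpha=\gamma)=0$ and $\mathbb P(\alpha<\gamma)>0$. Define
$$\bar v=\frac{\sum_kv_k}{\|\sum_kv_k\|},\qquad \omega=\langle\bar v,v_k\rangle=\sqrt{\rho+\frac{1-\rho}K},\qquad Z=\alpha^3+\chi\gamma^3.$$
Let $a_*\in(0,\infty)$ minimize $\mathbb E\,\ell(aZ)$, and put $s_*=(Ma_*)^{1/3}/\omega$. Under uniform routing, $s_*$ is the loss-minimizing length of a neuron along $\bar v$.

The layer is **collapsed** at step $t$ if, with probability $1-o(1)$ over a fresh example, all $M$ experts output the sign of $\langle\bar v,\bar{\mathbf x}\rangle$. Its test error is then $\frac12\mathbb P(\alpha<\gamma)+o(1)$, whatever the router does. We say that training **collapses** if this holds uniformly for $\sigma_0^{1/4}\le\eta t\le s_*$. For comparison, the proof of Chen et al. stops at $\eta t=M^{-2}$. We make no claim about the initial period $\eta t<\sigma_0^{1/4}$.

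## 4 Main Results

We begin with the lower bound.

**Theorem 4.1 (Collapse above the threshold).** *Let $G=G_\rho$ with $\rho>\rho_c$. For every $K$, $M$ and $J$, training collapses with probability $1-o(1)$.*

Below the threshold, adding experts is enough.

**Theorem 4.2 (Success below the threshold).** *There is $K_0$, depending only on $C_1,C_2,P,\sigma_p$, such that the following holds for $K\ge K_0$. Suppose that either*

- *$G=G_\rho$ with $\rho<\rho_c$, or*
- *$G$ has coherence $\rho<\big(1-(K-1)^{-1/2}\big)\rho_c$.*

*Then for every $J$, every $\delta>0$ and all sufficiently large $M$, training succeeds with probability at least $1-\delta-o(1)$.*

The next theorem says how large $M$ must be. In it, we first let $d\to\infty$ and then $K\to\infty$.

**Theorem 4.3 (The number of experts).** *Fix $\epsilon\in(0,1)$ and let $\rho=\rho(K)\le1/(\sqrt K\log K)$.*

*(a) Let $G=G_\rho$ with $\rho=o(K^{-2/3})$. Training collapses with probability tending to one if*
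$$\log(KMJ)\le(1-\epsilon)\frac{2}{\pi^2}\rho^2K^2.$$
*Without the restriction $\rho=o(K^{-2/3})$, this holds with the right side divided by four.*

*(b) Let $G$ have coherence at most $\rho$, and let $J=K^{o(1)}$. Training succeeds with probability tending to one if*
$$\log M\ge(1+\epsilon)\max\Big\{\log K,\ \frac{2}{\pi^2}\rho^2K^2\Big\}.$$

Thus $K^{1+o(1)}$ experts suffice up to correlation $\pi\sqrt{(\log K)/2}\,/K$. At correlation $K^{-0.9}$, the requirement is already $\exp(\Theta(K^{0.2}))$. The two parts also show that equiangular features are asymptotically the worst case for $\sqrt{\log K}/K\ll\rho\ll K^{-2/3}$.

One might expect the router to separate the experts eventually. The last theorem shows that a polynomial increase in training time need not achieve this.

**Theorem 4.4 (Lasting collapse).** *Let $P=3$ and $\alpha=\beta=1$. There is a two-point law for $\gamma$, independent of all other parameters, with the following property. Under the hypotheses of Theorem 4.1 or Theorem 4.3(a), and with the probability stated there, the layer is collapsed at all steps with*
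$$\sigma_0^{1/4}\le\eta t\le d^{c}.$$
*Here $c>0$ does not depend on $d$. Throughout this period, the test error exceeds a positive absolute constant.*

Theorems 4.2 and 4.3(b) apply to the same amplitude laws. For this distribution, our thresholds therefore separate fast success from lasting failure.

## 5 Overview of Key Techniques

**Main Difficulty 1: Features no longer evolve separately.** While the weights are small, the neurons of an expert follow, up to a common change of time, the flow
$$\dot w=\nabla\Phi(w),\qquad \Phi(w)=\frac13\sum_k\langle w,v_k\rangle^3,\qquad w\in U.$$
In the coordinates $x_k=\langle w,v_k\rangle$, this reads $\dot x=Gx^2$. When $G=I$, the largest positive coordinate wins. With positive correlation, every coordinate feeds all the others.

**Key Technique 1: A race between two blow-up times.** A coordinate starting at height $A$ blows up on its own at time $1/A$. For $G_\rho$, all coordinates also acquire a common shift $S$, which approximately satisfies $\dot S=\rho K(1+S^2)$. This shift blows up at time $\pi/(2\rho K)$. Specialization therefore needs $A\gtrsim2\rho K/\pi$, and the Gaussian tail at this height gives the exponent in Theorem 4.3.

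To make this precise, put
$$r=(K-1)^{-1/2},\qquad \mathcal C_k=\{w\in U:\ |x_l|\le rx_k\text{ for all }l\ne k\}.$$
Note that $\rho_c=r/(2+r)$. Start the flow of each neuron at the projection of $w^{(0)}_{m,j}/\sigma_0$ on $U$, which is standard Gaussian. The blow-up time is homogeneous of degree $-1$ in the starting point, so finite blow-up times are almost surely distinct.

**Definition 5.1.** The *leader* of an expert is the neuron that blows up first, if any does. The expert is a *$k$-specialist* if its leader enters the interior of $\mathcal C_k$. It is a *generalist* if its leader's direction tends to $\bar v$.

These types are independent across experts, and their law does not depend on $d$.

**Lemma 5.2.**

*(a) In Theorem 4.1, every expert is almost surely a generalist.*

*(b) In Theorem 4.2, an expert is a $k$-specialist with positive probability, for each $k$.*

*(c) In Theorem 4.3(a), all experts are generalists with probability tending to one.*

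*(d) In Theorem 4.3(b), every cluster has a specialist with probability tending to one.*

**Main Difficulty 2: Most experts are uncontrolled.** Specialists can be exponentially rare. For a general Gram matrix, we have no description of the other experts.

**Key Technique 2: A speed limit.** The router accumulates each expert's response to a cluster over time. Normalization gives all experts the same speed, and a $k$-specialist spends almost all of it moving along $v_k$. Any expert that outscores the specialist must have done nearly the same.

**Lemma 5.3.** *Let $K$ and $G$ be as in Theorem 4.2. Given that every cluster has a specialist, training succeeds with probability $1-o(1)$.*

**Main Difficulty 3: The router can amplify small differences.** Generalists are not exactly equal. Once they reach length $s_*$, their gradients are small, and normalization magnifies every perturbation.

**Key Technique 3: Negative feedback through the gate.** An expert that receives more of a cluster raises its margin $z$ on that cluster. The router rewards it in proportion to $z/(1+e^z)$, which decreases for $z>1.28$. We choose a distribution whose typical margin is close to $3$, so the expert loses the extra data again.

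**Lemma 5.4.** *Let $G=G_\rho$ with $\rho>1/(K+1)$. Given that all experts are generalists, the following hold with probability $1-o(1)$.*

*(a) Training collapses.*

*(b) For the distribution constructed in Appendix E, the layer stays collapsed until $\eta t=d^c$.*

**Road Map.** Theorems 4.1, 4.3(a) and 4.4 follow from Lemma 5.2(a,c) and Lemma 5.4. The latter applies because $\rho_c\ge1/(K+1)$, and because the hypothesis of Theorem 4.3(a) forces $\rho K\to\infty$. Theorems 4.2 and 4.3(b) follow from Lemma 5.2(b,d), independence of the types, and Lemma 5.3. Appendix A proves Lemma 5.2. Appendix B connects the flow to the algorithm, and Appendices C–E prove the other two lemmas.

## 6 Conclusion and Future Work

Specialization from small random initialization costs $K^{1+o(1)}$ experts up to correlations of order $\sqrt{\log K}/K$. Beyond that scale, its worst-case cost grows exponentially in $\rho^2K^2$. Above $\rho_c$, no number of experts is enough.

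Two questions remain. For $K^{-2/3}\lesssim\rho\le1/(\sqrt K\log K)$, our bounds on $\log M$ differ by a factor of four. Also, we prove lasting collapse for one distribution without Gaussian patches. For other amplitude laws, we do not determine what happens after $\eta t=s_*$.

## Appendix A: Proof of Lemma 5.2

Flow time is denoted by $\tau$, and asymptotic notation refers to $K\to\infty$. Put $L=\rho K$ and $N(w)=\nabla\Phi(w)/\|\nabla\Phi(w)\|$. We use the standard comparison
$$|u(\tau)|\le Y+\int_0^\tau u^2\ \text{ for all }\tau\quad\Longrightarrow\quad|u(\tau)|\le\frac{Y}{1-Y\tau}\ \text{ while }Y\tau<1.\tag{1}$$

### A.1 The exact threshold

*Proof of part (a).* At a critical point of $\Phi$ on the unit sphere of $U$, there is $\lambda$ such that
$$(1-\rho)x_k^2-\lambda x_k+\rho\|x\|^2=0\quad\text{for all }k.$$
Suppose the coordinates are not all equal. Then they take the values of the two roots $u,u'$, with multiplicities $i$ and $K-i$. The product of the roots is positive and satisfies
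$$(1-\rho)uu'=\rho\big(iu^2+(K-i)u'^2\big)\ge2\rho\sqrt{K-1}\,uu'.$$
This forces $\rho\le\rho_c$. For $\rho>\rho_c$, the only critical points are therefore the maximum $\bar v$ and the minimum $-\bar v$.

In the time variable $\int\|w\|\,d\tau$, the direction of $w$ follows spherical gradient ascent on $\Phi$. It converges to $\bar v$ unless it starts at $-\bar v$. Finally, $\frac{d}{d\tau}\|w\|=3\Phi(w/\|w\|)\|w\|^2$ and $\Phi(\bar v)>0$, so the trajectory blows up. ∎

**Lemma A.1.** *Let $K\ge3$ and let $G$ satisfy either condition of Theorem 4.2. At nonzero points of $\mathcal C_k$, the field $\nabla\Phi$ points strictly inward across every active constraint, and*
$$\dot x_k\ge(1-\rho)x_k^2,\qquad\langle N(w),v_k\rangle\ge1-2r.$$

*Proof.* Scale so that $x_k=1$. If $\pm x_l=r$, then
$$\pm\dot x_l-r\dot x_k=\pm G_{lk}-r+(\pm1-rG_{kl})r^2+\sum_{i\ne k,l}(\pm G_{li}-rG_{ki})x_i^2.$$
Here $\sum_{i\ne k,l}x_i^2\le1-r^2$. For general $G$, the expression is at most $\rho(2+r)-r(1-r)<0$. For $G_\rho$, it is at most $(1-r)(\rho(2+r)-r)<0$ with the plus sign, and at most $-r$ with the minus sign.

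Since $\sum_{l\ne k}x_l^2\le1$, we have $\dot x_k\ge1-\rho$ and $\|\nabla\Phi-v_k\|^2\le r^2+\rho<1$. Hence $\langle N,v_k\rangle\ge\sqrt{1-r^2-\rho}\ge1-2r$. ∎

*Proof of part (b).* The vector $v_k$ is interior to $\mathcal C_k$. By Lemma A.1, a neuron starting near it blows up by time $4$. Neurons starting sufficiently near zero survive longer. This configuration has positive probability. ∎

### A.2 Specialists are rare

*Proof of part (c).* The hypothesis implies $L\to\infty$, and $L^2=o(K)$. All coordinates increase and keep their order, since each solves $\dot x_k=(1-\rho)x_k^2+\rho\|x\|^2$. Let $\mu$ be their mean and $x_{\max}$ their maximum.

**A trapping region.** Suppose that at some time $\mu>0$ and $\lambda:=x_{\max}/\mu<L$. With $Q=\|x\|^2/K\ge\mu^2$, we have $\dot\mu=(1-\rho+L)Q$ and
$$\frac{d}{d\tau}\log\lambda=(1-\rho)\Big(\lambda\mu-\frac Q\mu\Big)-L\Big(1-\frac1\lambda\Big)\frac Q\mu\le-\mu(\lambda-1)\Big(\frac L\lambda-1\Big).$$
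Thus $\lambda$ does not increase, and $|x_k|\le KL\mu$ for all $k$. It follows that $\mu^2\le\dot\mu\le C_K\mu^2$ for some finite $C_K$. So $\mu$ blows up, and $\int\mu\,d\tau$ diverges at the blow-up time. Hence $\lambda\to1$, which means that the direction tends to $\bar v$.

**Reaching the region.** Fix $0<\delta\ll\epsilon'=\epsilon/4$. If $\rho=o(K^{-2/3})$, set $(H,\Omega)=(\delta,\pi/2)$. For the unrestricted statement, set $(H,\Omega)=(\delta\sqrt L,\pi)$. In both cases $H^2/\rho\gg L^2$.

There are independent standard Gaussians $g_0,\dots,g_K$ such that
$$x_k=\sqrt{1-\rho}\,g_k+S+(1-\rho)\int_0^\tau x_k^2,\qquad S=\sqrt\rho\,g_0+\rho\int_0^\tau\|x\|^2.\tag{2}$$
Let $\mathcal I=\{k\in[K]:|g_k|\le B\}$, where $B=B(\delta)$ is large. Consider the event that
$$\sqrt\rho\,|g_0|\le H,\qquad \sum_{k\in[K]}g_k\ge-K,\qquad \max_{k\in[K]}g_k\le(1-\epsilon')L/\Omega,$$
$$|\mathcal I|\ge(1-\delta)K,\qquad\Big|\sum_{k\in\mathcal I}g_k\Big|\le\delta K,\qquad\sum_{k\in\mathcal I}g_k^2\ge(1-\delta)K.$$
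By Gaussian tails and Hoeffding's inequality, it fails with probability at most
$$2e^{-H^2/(2\rho)}+Ce^{-cK}+Ke^{-(1-\epsilon')^2L^2/(2\Omega^2)}=o\big(1/(MJ)\big).$$
It suffices to show that on this event the neuron reaches the trapping region.

Put $S_0=2+2/\epsilon'$. Let $\tau_1$ be the first time at which $S\ge S_0$, and let $\tau_2=(1+\epsilon'/2)\Omega/L$. Up to time $\min(\tau_1,\tau_2)$ we have $|S|\le H+S_0$. Applying (1) with $Y=(1-\epsilon')L/\Omega+H+S_0$ gives $|x_{\max}|\le2L/\epsilon'$. In particular, there is no blow-up in this period.

For $k\in\mathcal I$, (1) gives $|x_k|\le2(B+H+S_0)$. Then (2) yields $x_k=g_k+S+O(\delta)$. Therefore
$$\dot S=\rho\|x\|^2\ge(1-O(\delta))L(1+S^2).$$
Since $\arctan S$ can increase by at most $\Omega+\delta$, we obtain $\tau_1<\tau_2$. At time $\tau_1$, (2) gives $\mu\ge S_0-1>2/\epsilon'$. Thus $x_{\max}<L\mu$, as required. ∎

### A.3 Specialists occur at the matching rate

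*Proof of part (d).* Put $A=\max\{\sqrt{2\log K},\,2L/\pi\}$ and fix a small $\delta>0$. Let $I+E$ be either $G$ or a principal submatrix of $G$ of order $K-1$. Call a vector $z^0$ of that dimension *regular* if
$$\|z^0\|_\infty\le(1+\delta)\sqrt{2\log K},\quad\|z^0\|^2\le K+K^{3/4},\quad\|z^0\|_4^4\le4K,\quad\|Ez^0\|_\infty\le\frac A{\log K}.$$
A sample from $N(0,I+E)$ is regular with probability $1-O(K^{-\delta})$. The middle two conditions follow from Chebyshev's inequality, since both variances are $O(\sum G_{kl}^2)=O(K)$. The other two follow from Gaussian tails, since each entry of $Ez^0$ has variance at most $\rho^2K(1+L)=O(A^2K^{-1/2})$.

**Claim.** *Let $z^0$ be regular. Suppose that on an interval $[0,\tau_1]$ with $\tau_1\le(1-2\delta)/A$,*
$$z(\tau)=z^0+e(\tau)+\int_0^\tau(I+E)z^2,\qquad\|e(\tau)\|_\infty\le5(\log K)^{-1/4}.$$
*Then $|z_l(\tau)|\le C_\delta(|z_l^0|+1)$ on that interval, for all $l$.*

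To prove the claim, let $S=\rho\int_0^\tau\|z\|^2$ and $S_0=\tan((1-\delta)\pi/2)$. The vector $g=\int_0^\tau Ez^2$ satisfies $\|g\|_\infty\le S$. While $S\le S_0$, (1) gives
$$|z_l|\le(|z^0_l|+S_0+1)/\delta.$$
Consequently $\|z\|^2=O(K)$ and $\|e+\int_0^\tau z^2\|=o(\sqrt K)$. Also,
$$|\langle z^0,g\rangle|\le\|Ez^0\|_\infty\int_0^\tau\|z\|^2=o(K).$$
Expanding $\|z\|^2$ now gives $\dot S\le(1+o(1))L(1+S^2)$. Thus $\arctan S\le(1+o(1))(1-2\delta)\pi/2$, so $S$ never reaches $S_0$. This proves the claim.

Taking $e=0$ shows that, with probability $1-O(JK^{-\delta})=1-o(1)$, neurons $2,\dots,J$ all survive until time $(1-2\delta)/A$.

Write the starting point of the first neuron as $w^\perp+Xv_k$, where $w^\perp\perp v_k$ is independent of $X\sim N(0,1)$. Put $A'=A/(1-3\delta)$. Let $\mathcal E$ be the event that
$$z^0=\big(\langle w^\perp+X'v_k,v_l\rangle\big)_{l\ne k}$$
is regular for some $|X'|\le A'$. This event depends only on $w^\perp$. Taking $X'=X$ shows that it has probability $1-o(1)$.

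Suppose $\mathcal E$ holds and $A'\le X\le A'+1$. Put $\bar X=\sqrt K(\log K)^{3/4}\gg A$. Follow the flow until $x_k=\bar X$ or $\tau=(1-2\delta)/A$. The other coordinates have the form in the claim, with
$$e_l=G_{lk}\Big(X-X'+\int_0^\tau x_k^2\Big).$$
While $\int_0^\tau x_k^2\le2\bar X$, the claim applies and gives
$$\dot x_k\ge x_k^2-O(L)=(1-o(1))x_k^2.$$
This implies $\int_0^\tau x_k^2\le(1+o(1))\bar X$, so the proviso never fails. Hence $x_k$ reaches $\bar X$ by time $(1+o(1))/A'$.

At that time the other coordinates are $O(\sqrt{\log K})=o(r\bar X)$, so the neuron is interior to $\mathcal C_k$. By Lemma A.1, it blows up within a further $2/\bar X=o(1/A)$. It is therefore the leader.

An expert is thus a $k$-specialist with probability at least
$$q=(1-o(1))\,\mathbb P(A'\le X\le A'+1)\ge e^{-(1+O(\delta))A^2/2}.$$
The hypothesis says $\log M\ge(1+\epsilon)A^2/2$. For $\delta\ll\epsilon$ we get $Mq\ge K^{\epsilon/2}$. Some cluster then lacks a specialist with probability at most $Ke^{-Mq}\to0$. ∎

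## Appendix B: From the Algorithm to the Flow

We now let $d\to\infty$. We condition on the initial inner products of the neurons with all $v_k$ and $c_k$, divided by $\sigma_0$. Their law does not depend on $d$, and they determine the experts' types. Dominated convergence removes this conditioning at the end.

Call an example *typical* if each of its noise patches $\xi$ satisfies, for all $k,m,j$,
$$\|\xi\|\le\sigma_p+1,\qquad|\langle\xi,v_k\rangle|,\,|\langle\xi,c_k\rangle|\le\sigma_0,\qquad|\langle\xi,w^{(0)}_{m,j}\rangle|\le\sigma_0\log d.$$
With probability $1-o(1)$, all initial neurons have norm $O(\sigma_0\sqrt d)$ and all training examples are typical. A fresh example is then typical with probability $1-o(1)$.

Define
$$a_{m,k}=\sum_j\langle w_{m,j},v_k\rangle^3,\quad b_{m,k}=\sum_j\langle w_{m,j},c_k\rangle^3,\quad\psi(z)=\frac1{1+e^z},\quad\phi(z)=z\psi(z).$$
From here on, $\mathbb E$ is taken over an example with its noise patches removed. The margin of expert $m$ on it is
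$$z_m=\pi_m(\alpha^3a_{m,k}+\chi\gamma^3a_{m,k'}+y\beta^3b_{m,k}).$$
Let $p_m$ be the probability that noisy routing selects $m$. If $F$ is the distribution function of $\mathrm{Unif}[0,1]$, then
$$p_m=\int_0^1\prod_{l\ne m}F(u+h_m-h_l)\,du.\tag{3}$$
In particular, $p_m$ is Lipschitz in the scores, as in Lemma 5.1 of Chen et al.

**Lemma B.1.** *Fix $R_0$. With probability $1-o(1)$, the following holds at every step $t\le d/\eta$ at which $\|\Theta\|$ and all $\|W_m-W_m^{(0)}\|$ are at most $R_0$:*
$$-\frac{KM^2}3\nabla_{w_{m,j}}\mathcal L^{(t)}=\sum_l\Lambda_{m,l}\langle w_{m,j},v_l\rangle^2v_l+\sum_l\Gamma_{m,l}\langle w_{m,j},c_l\rangle^2c_l+O(\sigma_0^{5/2}),\tag{4}$$
$$-\nabla_{\theta_m}\mathcal L^{(t)}=\mathbb E\Big[\Big(p_m\phi(z_m)-\pi_m\sum_lp_l\phi(z_l)\Big)\bar{\mathbf x}\Big]+O(\sigma_0).\tag{5}$$
*The coefficients do not depend on $j$ and satisfy*
$$\begin{aligned}\Lambda_{m,l}&=KM^2\,\mathbb E\big[p_m\pi_m\psi(z_m)(\alpha^31_{k=l}+\chi\gamma^31_{k'=l})\big]+O(\sigma_0),\\ \Gamma_{m,l}&=KM^2\,\mathbb E\big[p_m\pi_m\psi(z_m)\,y\beta^31_{k=l}\big]+O(\sigma_0).\end{aligned}\tag{6}$$
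*If $P=3$, the remainder in (4) is zero. The implied constants do not depend on the initialization.*

*Proof.* Let $\Xi$ have the training noise patches as its columns. Since $n\ge d$, the standard bound for Gaussian matrices gives $\|\Xi\|_{\rm op}^2=O(n/d)$ with probability $1-o(1)$. Each neuron has $\|w\|=O(\sigma_0\sqrt d)$, so
$$\frac1n\sum_\xi\langle w,\xi\rangle^2=O(\sigma_0^2),\qquad\frac1n\sum_\xi\langle\theta_m,\xi\rangle^2=O(1/d).$$
Typicality gives $|\langle w,\xi\rangle|=O(1)$. The noise-patch terms in an expert gradient therefore have norm at most
$$\frac Cn\|\Xi\|_{\rm op}\Big(\sum_\xi\langle w,\xi\rangle^4\Big)^{1/2}=O(\sigma_0d^{-1/2})=O(\sigma_0^{5/2}).$$
Those in the router gradient similarly have norm $O(d^{-1/2})$.

The other terms have the stated forms, with coefficients that are bounded sample averages. We modify these averages in three steps.

1. Replace routing indicators by their conditional means. Hoeffding's inequality and a union bound over $t$ bound the change by $O(\sqrt{\log d/n})$.
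2. Remove the noise patches from outputs and scores. By the estimates above and Lipschitz continuity, the change is $O(\sigma_0^2+d^{-1/2})$.
3. Replace averages by expectations. The summands are now Lipschitz functions of a fixed number of bounded parameters. Hoeffding's inequality on a $1/n$-net gives a uniform error $O(\sqrt{\log d/n})$.

Each error is $O(\sigma_0)$. ∎

The norm hypotheses hold automatically for bounded $\eta t$. Indeed, experts move by at most $\eta$ per step, and the router gradient is then bounded.

**Lemma B.2.** *Suppose Lemma B.1 applies throughout a time interval, and $|\Gamma_{m,k}+\lambda b_{m,k}|\le\delta$ there for a constant $\lambda>0$. Then $|b_{m,k}|$ never exceeds the larger of its starting value and $\delta/\lambda+O(\sigma_0)$.*

*Proof.* One step changes $b_{m,k}$ by $O(\eta)=o(\sigma_0)$. By symmetry, it suffices to show that $b_{m,k}$ decreases when $b_{m,k}\ge\sigma_0$ and $\Gamma_{m,k}\le-\sigma_0$.

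In that case, (4) shows that $u_j=\langle w_{m,j},c_k\rangle$ changes by $e_j=-\lambda'(u_j^2+O(\sigma_0^{3/2}))$, for a common $\lambda'>0$. Also $|e_j|\le\eta$. The change in $u_j^3$ is $e_j$ times a factor between $3u_j^2/4$ and $5(u_j^2+\eta^2)$. An index with $e_j>0$ has $u_j^2=O(\sigma_0^{3/2})$ and contributes $O(\lambda'\sigma_0^3)$. The largest $|u_j|$ is at least $(\sigma_0/J)^{1/3}$ and contributes at most $-c\lambda'\sigma_0^{4/3}$. The total is negative. ∎

Now consider a specialist or generalist. Let $w^{(t)}$ be the projection of its leader on $U$. Its *minor coordinates* are all inner products of its neurons with the $c_k$, and those of its non-leaders with the $v_k$.

Parametrize the joint flow of its $J$ neurons by arc length $R$, and let $\tilde w(R)$ be the leader's position. The non-leaders stay bounded up to the leader's blow-up, while $\|\nabla\Phi(\tilde w)\|\to\infty$. Hence
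$$\tilde w'(R)-N(\tilde w(R))\to0\quad\text{as }R\to\infty.\tag{7}$$
Let $B\ge1$ bound $\|\tilde w(0)\|$ and all minor coordinates along this flow, in units of $\sigma_0$. The flow leaves the $c_k$-coordinates fixed.

**Lemma B.3.** *Fix a sufficiently large $R$ and put $t_0=\lceil R\sigma_0/\eta\rceil$. Then $w^{(t_0)}/\sigma_0\to\tilde w(R)$.*

*Suppose further that $\eta t_1=O(1)$ and that, for $t_0\le t<t_1$,*
$$\|\nabla\Phi(w^{(t)})\|\ge c(\eta t)^2,\qquad|\Lambda_{m,k}/H_t-1|,\ |\Gamma_{m,k}/H_t|\le\delta_t\quad\text{for all }k,$$
*where $H_t\ge\sigma_0^{1/2}$ and $\delta_t$ is below a small constant. Then the minor coordinates stay at most $2B\sigma_0$ in absolute value up to step $t_1$, and*
$$w^{(t+1)}=w^{(t)}+\eta N(w^{(t)})+\eta\,O\Big(\delta_t+\frac{B^2\sigma_0^2}{(\eta t)^2}\Big).\tag{8}$$

*Proof.* For $t\le t_0$, (6) gives $\Lambda_{m,k}=\mathbb E[\alpha^3]/2+o(1)$ and $\Gamma_{m,k}=o(1)$. After division by $\sigma_0$, the updates form an Euler scheme for the arc-length flow. Its step size is $\eta/\sigma_0\to0$, and its vector field has error $o(1)$. The field is smooth near the compact arc of length $R$, so the scheme converges.

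For $t\ge t_0$, use induction. We have $\|w^{(t)}\|\le2\eta t$. After dividing (4) by $H_t$, the expert's descent direction consists of $\nabla\Phi(w^{(t)})+O(\delta_t(\eta t)^2)$ in the leader's $U$-component, plus a vector of norm $O(B^2\sigma_0^2)$. Normalizing gives (8). Each minor coordinate moves by $O(\eta B^2\sigma_0^2/(\eta t)^2)$. These movements sum to $O(B^2\sigma_0/R)$, which closes the induction for large $R$. ∎

## Appendix C: Proof of Lemma 5.3

### C.1 Exploration Stage

Consider a $k$-specialist, with $K$ large. By (7) and Lemma A.1, for large $R$ its leader at step $t_0$ lies in $\mathcal C_k$ and has $x_k\ge\eta t_0/2$. While $w^{(t)}\in\mathcal C_k$, $x_k\ge\eta t/2$ and $\eta t\le s_0$, Lemma B.3 applies with $H_t=\mathbb E[\alpha^3]/2$ and $\delta_t=O(s_0^3+\sigma_0)$.

Strict inwardness and compactness give $c>0$ such that $w+h(N(w)+e)\in\mathcal C_k$ whenever $0\ne w\in\mathcal C_k$, $0\le h\le c\|w\|$ and $\|e\|\le c$. For small $s_0$ and large $R$, (8) therefore preserves the cone and increases $x_k$ by at least $(1-3r)\eta$. So the two conditions on the leader persist.

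Fix $T$ with $s=\eta T\in[\sigma_0^{1/4},s_0]$, and define $I_{m,k}=\eta\sum_{t<T}a^{(t)}_{m,k}$. Every $k$-specialist $m$ satisfies
$$I_{m,k}\ge(1-9r-o(1))s^4/4.\tag{9}$$

### C.2 Router Learning Stage

For all experts and $t\le T$, we have $a_{m,k},b_{m,k}=O(s^3)$. Since $\sigma_0\le s^4$, (5) gives $\Theta=O(s^4)$. Expanding $\psi$ at zero in (6), we get
$$\Gamma_{m,k}=-\frac{\mathbb E[\beta^6]}{4M}b_{m,k}+O(s^4).$$
Lemma B.2 improves the bound on $b_{m,k}$ to $O(s^4)$. Now insert $\phi(z)=z/2+O(z^2)$ in (5) and sum over time:
$$\theta_m^{(T)}=\frac{\eta_r}{\eta}\,\frac{\mathbb E[\alpha^3]\,\mathbb E[\beta]}{2KM^2}\sum_k\Big(I_{m,k}-\frac1M\sum_lI_{l,k}\Big)c_k+O(s^5).$$
A typical example of cluster $k$ thus goes to an expert $m$ that maximizes $I_{m,k}$ up to $O(s^5)$. For small $s_0$, (9) shows that this expert satisfies
$$I_{m,k}\ge(1-10r)s^4/4.\tag{10}$$

### C.3 Generalization Results

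Let $m$ satisfy (10). Let $Y_t$ be the $\ell_3$ norm of the positive part of the vector $(\langle w^{(t)}_{m,j}-w^{(0)}_{m,j},v_k\rangle)_j$. Then $Y_0=0$, $|Y_{t+1}-Y_t|\le\eta$ and $a^{(t)}_{m,k}\le(Y_t+O(\sigma_0))^3$.

Write $Y_T=(1-\Delta)s$. For $(1-\Delta/4)s\le\eta t\le s$, we have $Y_t\le\eta t-\Delta s/2$. Hence
$$I_{m,k}\le s^4/4-\Delta^2s^4/16+o(s^4),$$
and (10) gives $\Delta^2\le41r$.

The vector defining $Y_T$ has Euclidean norm at most $s$. So one of its entries, say the $j$-th, is at least $(1-\Delta)^3s$. With $e_j$ the $j$-th basis vector of $\mathbb R^J$, it follows that
$$\|W_m^{(T)}-W_m^{(0)}-s\,v_ke_j^\top\|^2\le6\Delta s^2.$$
On a typical example of cluster $k$, compare the expert's $JP$ preactivations with the vector whose only nonzero entry is $y\alpha s$, at neuron $j$ and the signal patch. Their Euclidean distance is at most
$$\big(\rho+\sqrt{6P\Delta}\big)\max\{C_2,\sigma_p+1\}\,s+o(s).$$
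Choose $K_0$ so that this is less than $C_1s/2$. Then $yf_m(\mathbf x)>0$. Every typical example is classified correctly, which proves the lemma. ∎

## Appendix D: Proof of Lemma 5.4(a)

We have $\nabla\Phi(\bar v)=K\omega^3\bar v$. The Hessian of $\Phi$ at $\bar v$ has eigenvalue $2\omega(1-\rho)$ on $U\cap\bar v^\perp$. Thus, on $U$,
$$N(\bar v)=\bar v,\qquad DN(\bar v)=\nu(I-\bar v\bar v^\top),\qquad\nu=\frac{2(1-\rho)}{1+(K-1)\rho}<1.$$
The condition $\nu<1$ is the local threshold of Şimşek et al. Fix $\nu'\in(\nu,1)$. Since $N$ is invariant under positive scaling, for small $\delta>0$ we have
$$\|N(w)-\bar v\|\le\nu'\|w-s\bar v\|/s\qquad\text{whenever }\|w-s\bar v\|\le\delta s.$$

Write $s=\eta t$, let $w_m$ be the projected leader of expert $m$, and put
$$D_t=\max_m\|w_m^{(t)}-s\bar v\|+\|\Theta^{(t)}\|+\sigma_0.$$
Consider the reference state in which every leader equals $s\bar v$, and the router and all minor coordinates vanish. There the main terms of (5) and of $\Gamma_{m,k}$ are zero. The main term of $\Lambda_{m,k}$ is
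$$H(s)=\mathbb E\big[Z\,\psi(Z\omega^3s^3/M)\big].$$
This function decreases and has a simple zero at $s_*$, so $H(s)\ge c(s_*-s)$ on $[0,s_*]$.

Suppose inductively that $D_t\le\delta\min\{s,s_*-s\}$, and that $s_*-s\ge\sigma_0^{1/4}$. By Lipschitz continuity, the router gradient is $O(D_t)$. For the same reason, Lemma B.3 applies with $H_t=H(s)$ and $\delta_t=O(D_t/(s_*-s))$. Therefore
$$D_{t+1}\le\Big(1+\frac{\nu'}t+\frac{C\eta}{s_*-s}\Big)D_t+\frac{C\eta B^2\sigma_0^2}{s^2},$$
where $C$ does not depend on the initialization.

By (7), a generalist has $\tilde w(R)=R\bar v+o(R)$. Also $\Theta^{(t_0)}=O(\sigma_0^2)$. So $D_{t_0}/(R\sigma_0)$ is arbitrarily small for large $R$ and then large $d$. Iterating the recursion gives
$$D_t\le\zeta_R\,s\Big(\frac{R\sigma_0}s\Big)^{1-\nu'}\Big(\frac{s_*}{s_*-s}\Big)^C,\tag{11}$$
where $\zeta_R\to0$ as $R\to\infty$. Fix $R$ with $2^C\zeta_R<\delta$, and put
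$$\iota=\min\Big\{\frac14,\frac{1-\nu'}{C+2}\Big\},\qquad\epsilon_d=\sigma_0^\iota.$$
For $s\le s_*/2$, the bound (11) is below $\delta s$. For $s_*/2\le s\le s_*-\epsilon_d$, it is $O(\epsilon_d^2)$. The induction therefore continues up to step $t_2=\lfloor(s_*-\epsilon_d)/\eta\rfloor$.

Between $t_2$ and $s_*/\eta$, the experts move by $O(\epsilon_d)$. Hence, uniformly for $\sigma_0^{1/4}\le s\le s_*$,
$$a_{m,k}=(1+o(1))\omega^3s^3,\qquad b_{m,k}=o(s^3).$$
All neurons have norm $O(\sigma_0\sqrt d)$. So with probability $1-o(1)$, fresh noise patches contribute $O(\sigma_0^3\log^3d)$ to the outputs. Thus $yf_m(\mathbf x)=\omega^3s^3(Z+o(1))$ for all $m$. Finally, $y\langle\bar v,\bar{\mathbf x}\rangle=\omega(\alpha+\chi\gamma)+o(1)$, and $\alpha+\chi\gamma$ is almost surely nonzero with the same sign as $Z$. ∎

## Appendix E: Proof of Lemma 5.4(b)

### E.1 The distribution

Let $P=3$ and $\alpha=\beta=1$. Let $\gamma=g$ with probability $q$, and $\gamma=1/g$ otherwise. Here $g$ is a large absolute constant. Choose $q$ so that $\mathbb E[Z\psi(3Z)]=0$, that is, $a_*=3$. With $\psi_0=\psi(3)<0.05$, this gives $q\sim2\psi_0g^{-3}$ as $g\to\infty$. A collapsed layer has error $q/2+o(1)$.

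Below, $\psi$, $\phi$ and their derivatives are evaluated at $z=3Z$ unless an argument is shown. On the event $\{\gamma=g,\chi=-1\}$, both $\psi$ and $\phi'$ tend to $1$, and $\phi\sim-3g^3$. On $\{\gamma=g,\chi=1\}$, all three are exponentially small. Otherwise $z\to3$. Hence, uniformly for $|\lambda|\le1$,
$$\begin{aligned}\mathbb E[\psi\,(1+\lambda\chi\gamma^3)]&\to(1-\lambda)\psi_0,\\ \mathbb E[\phi'\,(1+\lambda\chi\gamma^3)]&\to-(2-3\psi_0+\lambda)\psi_0,\\ g^{-2}\,\mathbb E[\phi\,(1+\gamma^2+2\lambda\chi\gamma)]&\to-3\psi_0.\end{aligned}\tag{12}$$
We also have $\mathbb E|\psi'|\to|\psi'(3)|$, $\mathbb E\gamma\to0$ and $\mathbb E\phi=0$.

### E.2 Linearization

Define four vectors in $\mathbb R^K$:
$$\hat a_m=(a_{m,k}/M-3)_k,\quad\hat b_m=(b_{m,k}/M)_k,\quad\theta^c_m=(\langle\theta_m,c_k\rangle)_k,\quad\theta^v_m=(\langle\theta_m,v_k\rangle)_k.$$
At step $t_2$ they are all $O(\epsilon_d)$, and the minor coordinates are $O(\sigma_0)$. We show that the following conditions persist for another $\epsilon_d^{-1/4}/\eta$ steps:

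1. All entries of the four vectors have absolute value at most $\epsilon_d^{1/2}$.
2. The projections of the non-leaders on $U$ have norm at most $\sigma_0^{1/2}$.
3. All $|\langle w_{m,j},c_k\rangle|$ are at most $1$.

This suffices, because condition 1 implies collapse and $\epsilon_d^{-1/4}\ge d^{\iota/400}$. We argue up to the first step in this period at which a condition might fail. Since $P=3$, all updates lie in the span of the signals. So the three conditions imply the hypotheses of Lemma B.1.

The router gradients sum to zero over $m$, so $\sum_mh_m=0$ (Chen et al., Lemma E.1). In (3), replacing $F$ by the identity changes the integrand by $O(\|h\|)$ on a set of measure $O(\|h\|)$. Put $\kappa=M^2/(M-1)\ge4$. Up to errors $O(\epsilon_d)$,
$$Mp_m=1+\kappa h_m,\qquad M\pi_m=1+h_m,\qquad z_m=z+zh_m+\zeta_m,$$
where
$$h_m=\theta^c_{m,k}+y(\theta^v_{m,k}+\chi\gamma\theta^v_{m,k'}),\qquad\zeta_m=\hat a_{m,k}+\chi\gamma^3\hat a_{m,k'}+y\hat b_{m,k}.$$
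Let the subscript "av" denote the mean over experts. To the same accuracy,
$$M^2p_m\pi_m\psi(z_m)=\psi+(\kappa\psi+\phi')h_m+\psi'\zeta_m,$$
$$M\Big(p_m\phi(z_m)-\pi_m\sum_lp_l\phi(z_l)\Big)=(\kappa\phi+z^2\psi')h_m+\phi'(\zeta_m-\zeta_{\rm av}).$$

Put $Q=(\mathbf 1\mathbf 1^\top-I)/(K-1)$ and $\eta'=\eta_r/(KM)$. Substituting in (5) and (6), and averaging over $y,k,k'$, gives
$$\Lambda_m=A_1\theta_m^c-A_2\hat a_m+O(\epsilon_d),\qquad\Gamma_m=A_3\theta_m^v-\mathbb E|\psi'|\,\hat b_m+O(\epsilon_d),\tag{13}$$
$$\theta^c_m\leftarrow\theta^c_m+\eta'\big(-\mathbb E[z^2|\psi'|]\theta_m^c+A_4(\hat a_m-\hat a_{\rm av})+O(\epsilon_d)\big),\tag{14}$$
$$\theta^v_m\leftarrow\theta^v_m+\eta'G\big(-A_5\theta_m^v+A_6(\hat b_m-\hat b_{\rm av})+O(\epsilon_d)\big),\tag{15}$$
where
$$\begin{aligned}A_1&=\mathbb E[(\kappa\psi+\phi')(I+\chi\gamma^3Q)],&A_2&=\mathbb E[|\psi'|((1+\gamma^6)I+2\chi\gamma^3Q)],\\A_3&=\mathbb E[(\kappa\psi+\phi')(I+\chi\gamma Q)],&A_4&=\mathbb E[\phi'(I+\chi\gamma^3Q)],\\A_5&=-\mathbb E[(\kappa\phi+z^2\psi')((1+\gamma^2)I+2\chi\gamma Q)],&A_6&=\mathbb E[\phi'(I+\chi\gamma Q)].\end{aligned}$$
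These matrices and $G$ act as scalars on the two eigenspaces of $Q$, whose eigenvalues are $1$ and $-1/(K-1)$. Both $A_2$ and $G$ are positive definite. For large $g$, the estimates of Section E.1 give
$$A_5\succeq\kappa\psi_0g^2I,\qquad\|A_3\|_{\rm op}\le C\kappa,\qquad\|A_6\|_{\rm op}\le C,\tag{16}$$
with $C$ absolute. Moreover,
$$S:=-\mathbb E[z^2|\psi'|]\,I+A_4A_2^{-1}A_1\preceq0.\tag{17}$$
On $\mathbf 1^\perp$, this holds because (12) and $\kappa\ge4$ give $A_1>0>A_4$. On the span of $\mathbf 1$, put $\mu=\mathbb E[Z^2|\psi'|]$. Then $A_1=A_4=-3\mu$, $A_2=\mu$ and $\mathbb E[z^2|\psi'|]=9\mu$, so $S$ vanishes there.

### E.3 The three conditions persist

**The router ignores the features.** Let $b^*$ and $\theta^*$ be the maxima of $\|\hat b_m\|_\infty$ and $\|\theta^v_m\|_\infty$ over experts and over the period considered. Both spectral projections of $Q$ have $\ell_\infty$ operator norm at most $2$. Lemma B.2, (13) and (16) give
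$$b^*\le C\kappa\theta^*+O(\epsilon_d).$$
On each eigenspace, (15) is a convex combination of $\theta^v_m$ and $A_5^{-1}A_6(\hat b_m-\hat b_{\rm av})+O(\epsilon_d)$. Therefore
$$\theta^*\le\frac{C}{\kappa g^2}b^*+O(\epsilon_d).$$
Here $C$ is absolute. Taking $g^2\ge2C^2$ shows that $\hat b_m$, $\theta^v_m$ and $\Gamma_m$ are $O(\epsilon_d)$.

**Experts track the router.** Let $V$ have columns $v_k$, and put $c'=3(\omega s_*)^2/M$. Conditions 1 and 2 give $w_m-s_*\bar v=O(\epsilon_d^{1/2})$ and
$$\hat a_m=c'V^\top(w_m-s_*\bar v)+O(\epsilon_d).$$
Define $e_m\in U$ by
$$c'V^\top e_m=c'V^\top(w_m-s_*\bar v)-A_2^{-1}A_1\theta^c_m.$$
By (4) and (13), the expert's descent direction is, up to a positive constant, $-VA_2V^\top e_m$ in the leader's $U$-component plus a vector of norm $O(\epsilon_d)$.

The matrix $VA_2V^\top$ is positive definite on $U$, and $\eta=o(\epsilon_d)$. So whenever $\|e_m\|$ exceeds a large multiple of $\epsilon_d$, the expert's normalized step reduces it by at least $c\eta$. The router's step changes it by only $O(\eta\epsilon_d^{1/2})$. Thus $e_m=O(\epsilon_d)$ throughout, and
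$$\hat a_m=A_2^{-1}A_1\theta^c_m+O(\epsilon_d),\qquad\hat a_{\rm av}=O(\epsilon_d).$$
Now (14) becomes $\theta^c_m\leftarrow(I+\eta'S)\theta^c_m+O(\eta\epsilon_d)$. By (17), $\|I+\eta'S\|_{\rm op}\le1$. Over $\epsilon_d^{-1/4}/\eta$ steps, $\theta^c_m$ and $\hat a_m$ therefore remain $O(\epsilon_d^{3/4})$. Condition 1 cannot be the first to fail.

**Non-leaders stay small.** The leader's coordinates $\langle w_m,v_k\rangle$ are bounded away from zero, and the $v_k$ are linearly independent. Since (4) is exact for $P=3$, the expert's gradient has norm at least $c\|\Lambda_m\|$. The $U$-component of a non-leader's gradient has norm $O(\sigma_0\|\Lambda_m\|)$. Its total movement in $U$ is thus $O(\sigma_0\epsilon_d^{-1/4})=o(\sigma_0^{1/2})$. This preserves condition 2.

**Center coordinates stay bounded.** Fix $m,k$ and write
$$u_j=\langle w_{m,j},c_k\rangle,\qquad u_+=\max_ju_j,\qquad u_-=\max_j(-u_j),\qquad u_*=\max(u_+,u_-).$$
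Suppose $u_*\ge1/(10J)$. Since $\sum_ju_j^3=o(1)$, both $u_+$ and $u_-$ are at least $u_*/(2J)$.

By (4), the update has the form $u_j\leftarrow u_j+\lambda u_j^2$, with a common $\lambda$ satisfying $|\lambda|\le\eta/u_*^2=o(1)$. It preserves order and signs. It changes $1/u_+$ by at least $-\lambda$ and $1/u_-$ by at least $\lambda$. Hence $1/u_++1/u_-$ does not decrease while $u_*\ge1/(10J)$.

On entry to this range, that sum is at least $9J$. If $u_*\ge1$, it would be at most $4J$. So $u_*$ never reaches $1$, and condition 3 persists. ∎
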